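\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite,algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\diam}{diam}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}

\title{\LARGE\bf Fully Decentralized Design of Static Coupling Gains\\
without Network Size Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synchronization by diffusive coupling usually requires a gain that depends on
the algebraic connectivity, so agents are made to estimate the network size or
to adapt their gains. We show that neither is needed for continuous-time agents
with distinct positive integer identifiers on a connected undirected graph.
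Constant gains, computed from the identifiers at the two ends of each link,
guarantee any prescribed algebraic connectivity on all such graphs, whatever
their size. We also find the exact price. If gains are nonnegative, locally
chosen, and bounded by a nondecreasing function $W$ of the agent's own
identifier, a uniform guarantee exists if and only if
$\sum_a W(a)^{-1/2}<\infty$. As a consequence, globally Lipschitz heterogeneous
agents follow a weighted blended dynamics, when it is contractive, with an
error bound independent of the network, even under arbitrary switching among
connected graphs. In contrast, no locally designed linear time-invariant
controller that uses only relative states synchronizes unstable scalar agents
on all directed graphs with a spanning tree.
\end{abstract}

\section{Introduction}

Many distributed algorithms are built on the networked system
\begin{align}\label{eq:net}
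\dot x_i=f_i(t,x_i)+\sum_{j\in\cN_i}w_{ij}(x_j-x_i),
\end{align}
where $x_i\in\R^n$ is the state of agent $i\in\cN:=\{1,\dots,N\}$, $\cN_i$ is
its set of neighbors, and $w_{ij}\ge0$ are the coupling gains. When the
algebraic connectivity $\lambda_2$ of the weighted graph exceeds a threshold,
identical agents synchronize \cite{tuna,li10}, and heterogeneous agents
approximately follow an average of their vector fields, called the
\emph{blended dynamics} \cite{kim16,panteley,lee20}. The difficulty is that
$\lambda_2$ is a global quantity. With a common gain $k$, it is about
$\pi^2k/N^2$ on a path, so every choice of $k$ fails once enough agents join.

Lee, Kim, Lee, and Shim \cite{source} answer this difficulty by estimating $N$.
They assume that the agents have distinct positive integer identifiers $a_i$,
and observe that the largest one satisfies $a_{\max}\ge N$. Their agents first
find $a_{\max}$ through a nonlinear primal-dual flow, and then use the common
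gain $a_{\max}^3$ to find $N$. On a fixed graph the estimates are correct after
a transient, whose guaranteed length grows with $N$ and $a_{\max}$.

This paper asks whether gain design needs any estimation once identifiers are
available. We look for gains with two properties:
\begin{itemize}
\item[(P1)] (Static and local) Each gain is a constant computed from nearby
identifiers.
\item[(P2)] (Uniform guarantee) A prescribed lower bound on $\lambda_2$ holds
for every connected graph, every size, and every placement of the identifiers.
\end{itemize}
With such gains, a network is correctly tuned at the instant that agents are
plugged in.

The two properties seem to conflict. Two agents with small identifiers may form
the only bridge between two arbitrarily large groups, and (P1) prevents them
from reacting to this. Indeed, no symmetric gains have both properties
(Remark~\ref{rem:sym}).

Our design uses a second consequence of distinctness. Give each identifier $a$ a
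\emph{length} $\ell(a)>0$ such that $\Lambda:=\sum_{a\ge1}\ell(a)<\infty$. Then
the lengths $\ell_i=\ell(a_i)$ in \emph{any} network add up to at most
$\Lambda$. The gains
\begin{align}\label{eq:gain}
w_{ij}=\frac{2}{\ell_i(\ell_i+\ell_j)}
\end{align}
describe heat conduction between rods of lengths $\ell_i$. However the rods are
joined, both their total heat capacity and the resistance between any two of
them are at most $\Lambda$. The temperature therefore equalizes in a time of
order $\Lambda^2$.

Starting from this idea, we prove the following for the delay-free
continuous-time model.
\begin{enumerate}
\item On connected undirected graphs, \eqref{eq:gain} gives
$\lambda_2\ge4/\Lambda^2$. Under pure consensus dynamics, the largest
disagreement decays at this rate with overshoot at most $\sqrt e$, even under
arbitrary switching (Theorem~\ref{thm:consensus}).
\item Among nonnegative local gains with $w_{ij}\le W(a_i)$, where $W$ is
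nondecreasing, a positive uniform guarantee is attainable exactly when
$\sum_aW(a)^{-1/2}<\infty$. The rule \eqref{eq:gain} is asymptotically optimal,
including the constant, as $\ell(1)/\Lambda\to0$ (Theorem~\ref{thm:main}).
\item The blended dynamics theorem holds, with a weighted average, under a
design in which each globally Lipschitz agent knows only its own model. The
shared parameter depends only on the contraction rate and the desired accuracy
(Theorem~\ref{thm:blended}).
\item On directed graphs with a spanning tree there is no such design, even if
local linear relative-state controllers of any order, sign, and size are allowed
(Theorem~\ref{thm:directed}).
\end{enumerate}

\subsection{Literature Survey}

Besides estimation \cite{source}, the usual way to avoid global information is
to vary the gains online, by adaptation \cite{li13,stoorvogel} or by funnel
coupling \cite{funnel}. These protocols need no identifiers, but they are
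nonlinear or time-varying. The recent framework \cite{heo} decentralizes the
local parameters of discrete-time blended dynamics, while its common gain is
still chosen from global quantities.

Linear scale-free protocols for identical agents with relative measurements
\cite{liu} assume that the agents have no poles in the open right half-plane.
The fragility of bounded local gains in growing networks is analyzed in
\cite{tegling}, and size-independent error bounds for leader-following under
static coupling are studied in \cite{ardelean}.

The closest earlier designs use nonidentical gains on a network whose structure
is known. Gains that grow with the position in a vehicle string appear in
\cite{khatir}. Asymmetric weights aligned with a lattice give a
size-independent rate in \cite{hao}, and weights are optimized for a given graph
in \cite{sun}. In our problem the gains are fixed first, and the graph and the
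placement of the identifiers are then arbitrary. We are not aware of an earlier
static design with (P1) and (P2).

Several of our tools are classical. Bounding a spectral gap by total mass times
diameter goes back to \cite{mohar}; see \cite{lenz} for weighted graphs and
\cite{nicaise} for the constant $\pi^2$ on metric graphs. The passage to the
maximum norm is the method of Nash \cite{nash}, applied to time-varying chains
in \cite{saloff}. Our converse uses the Hardy inequality approach to
birth-and-death chains \cite{miclo} and a geometric-mean inequality of the kind
in \cite{kingman}. Summable weights on the integers are familiar from universal
coding \cite{elias}.

\subsection{Notation and Preliminaries}

We write $\Z_+$ for the positive integers and $|\cdot|$ for the Euclidean norm.
For $v=(v_1,\dots,v_N)$ with $v_i\in\R^n$, let $\diam v:=\max_{i,j}|v_i-v_j|$.
An $N\times N$ matrix $\Phi$ acts on $v$ by $(\Phi v)_i=\sum_j\Phi_{ij}v_j$.

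Graphs are finite and simple, with $N\ge2$. An edge from $j$ to $i$ means that
$j\in\cN_i$. The weighted Laplacian is defined by
$(\cL v)_i=\sum_{j\in\cN_i}w_{ij}(v_i-v_j)$, and $\lambda_2(\cL)$ is the second
smallest real part of its eigenvalues, counted with multiplicity.

For $r\in\Z_+$, the \emph{$r$-view} of agent $i$ is the set of identifier
sequences along the paths with at most $r$ edges that end at $i$. A \emph{rule
of radius $r$} is any map that determines the gains $(w_{ij})_{j\in\cN_i}$ from
the $r$-view of $i$. Radius one means that an agent uses its own identifier and
those of its neighbors.

We use two Wirtinger inequalities. If $g$ is absolutely continuous on an
interval of length $h$ and has mean $\bar g$, then
\begin{align}\label{eq:wirt1}
\|g-\bar g\|_{L^2}\le\frac h\pi\|g'\|_{L^2}.
\end{align}
If $g$ vanishes at an endpoint, then
\begin{align}\label{eq:wirt2}
\|g\|_{L^2}\le\frac{2h}\pi\|g'\|_{L^2}.
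\end{align}
The constant in \eqref{eq:wirt2} is attained by a quarter sine wave.
Equivalently, the integral operator on $L^2(0,h)$ with kernel
$\mathbf 1[x<y]$ has norm $2h/\pi$.

\subsection{Organization}

Section~\ref{sec:design} presents the design, its optimality, its consequences,
and the obstruction on directed graphs. Section~\ref{sec:example} gives
examples, and Section~\ref{sec:conclusion} concludes. The longer proofs are in
the Appendix.

\section{Decentralized Design of\\ Static Coupling Gains}\label{sec:design}

The communication graph $\cG(t)$ may vary with time. We use two assumptions,
the first of which is dropped in Section~\ref{sec:directed}.

\begin{asm}\label{asm:graph}
The graph $\cG(t)$ is undirected and connected for every $t$, and it changes
finitely often on each bounded interval.
\end{asm}

\begin{asm}\label{asm:id}
The identifiers $a_1,\dots,a_N\in\Z_+$ are distinct.
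\end{asm}

No dwell time is required, and no bound on $N$ or on the identifiers is known.
If agents join or leave, the results apply from that instant with the current
states as initial conditions.

\subsection{Proposed Algorithm}

The design is given in Algorithm~\ref{algo}. The private scale $K_i$ lets an
agent account for its own vector field. It equals one except in
Theorem~\ref{thm:blended}.

\begin{algorithm}
\caption{Design and operation of agent $i$}\label{algo}
{\bf Preset:} a function $\ell:\Z_+\to(0,\infty)$ with
$\Lambda=\sum_a\ell(a)<\infty$, identifier $a_i$, private scale $K_i\ge1$

{\bf Design:}
\begin{align*}
\ell_i:=\frac{\ell(a_i)}{K_i^2},\qquad
w_{ij}:=\frac{2}{\ell_i(\ell_i+\ell_j)}
\end{align*}

{\bf Initialization:} any $x_i(0)\in\R^n$

{\bf Dynamics:} equation \eqref{eq:net}

{\bf Communicate:} $x_i(t)$ and the constant $\ell_i$
\end{algorithm}

One admissible choice is the telescoping sequence
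\begin{align}\label{eq:length}
\ell(a)=\frac{\Lambda}{\log_2(a+1)}-\frac{\Lambda}{\log_2(a+2)}.
\end{align}
Since $w_{ij}<2/\ell_i^2$, an agent with identifier $a$ and $K_i=1$ then uses
gains of order at most $a^2\log^4(a+1)/\Lambda^2$. This bound does not depend
on which other agents are present.

For the analysis only, we define
\begin{align*}
S:=\sum_{i\in\cN}\ell_i,\qquad p_i:=\frac{\ell_i}{S},\qquad \mu:=\frac4{S^2},
\end{align*}
together with $\langle u,v\rangle:=\sum_ip_iu_i^Tv_i$ and
$\|v\|_2:=\langle v,v\rangle^{1/2}$. Assumption~\ref{asm:id} gives
\begin{align}\label{eq:kraft}
S\le\sum_{i\in\cN}\ell_iK_i^2=\sum_{i\in\cN}\ell(a_i)\le\Lambda .
\end{align}

\begin{rem}\label{rem:sym}
The gains \eqref{eq:gain} preserve the weighted average $\sum_ip_ix_i$ rather
than the arithmetic mean. This is unavoidable. On a path, gains that preserve
the arithmetic mean are symmetric, as one sees by induction from an end. Given
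a rule of radius $r$, fix the central $2r+2$ agents of a path with $N$ even.
The gain $w$ of the middle edge is then independent of $N$. The test vector
equal to $1$ on one half and $-1$ on the other gives $\lambda_2\le4w/N$, which
violates (P2). Tasks that need equal weights therefore remain a natural use for
estimators such as \cite{source}.
\end{rem}

\subsection{Analysis and Main Result}

We begin with the coupling alone. Let $\Phi(t,\tau)$ be the transition matrix
of $\dot v=-\cL(t)v$. The next theorem is proved in Appendix~\ref{app:consensus}.

\begin{thm}\label{thm:consensus}
Suppose that Assumption~\ref{asm:graph} holds and that the gains are given by
\eqref{eq:gain} with any positive $\ell_1,\dots,\ell_N$. Then $\cL(t)$ is
self-adjoint with respect to $\langle\cdot,\cdot\rangle$, and
\begin{align}\label{eq:gap}
\lambda_2(\cL(t))\ge\max\Big\{\frac4{S^2},\
\frac{\pi^2}{(S+\max_i\ell_i)^2}\Big\}.
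\end{align}
Moreover, there is a function $\kappa\ge0$, depending only on $S$, with
$\int_0^\infty\kappa(t)\,dt=S^2$, such that for all $t>\tau$ and all $v$,
\begin{align}
\diam\big(\Phi(t,\tau)v\big)&\le\sqrt e\,e^{-\mu(t-\tau)}\diam v,\label{eq:sup}\\
\diam\big(\Phi(t,\tau)v\big)&\le\kappa(t-\tau)\,\|v\|_2.\label{eq:smooth}
\end{align}
\end{thm}

The bounds \eqref{eq:sup} and \eqref{eq:smooth} control every agent, including
those whose weight $p_i$ is very small. The eigenvalue bound alone would lose a
factor $p_i^{-1/2}$.

Next we ask how large the gains must be. A \emph{budget} is a nondecreasing
function $W:\Z_+\to(0,\infty)$. A rule \emph{respects} $W$ if it always gives
$0\le w_{ij}\le W(a_i)$. With a budget we associate
\begin{align}\label{eq:budget}
\ell(a):=\sqrt{\frac2{W(a)}},\qquad\Lambda:=\sum_{a\ge1}\ell(a)\in(0,\infty].
\end{align}

A general rule can use asymmetric gains to create a drift, and a well-oriented
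drift gives a size-independent rate with bounded gains \cite{hao}. A local rule,
however, cannot tell at which end a long segment is attached to the rest of the
network. The following lemma, proved in Appendix~\ref{app:path}, exploits this.

\begin{lem}\label{lem:path}
Let a rule of finite radius respect $W$. Let $I_1,I_2\subset\Z_+$ be disjoint
finite sets with $\sum_{a\in I_m}\ell(a)\ge S_0>\ell(1)$ for $m=1,2$. Then there
is an undirected path with distinct identifiers on which
\begin{align*}
\lambda_2(\cL)\le\frac{\pi^2}{4\,(S_0-\ell(1))^2}.
\end{align*}
\end{lem}

Define the best guaranteed algebraic connectivity as
\begin{align*}
\lambda_r^*(W):=\sup_{\text{rules}}\ \inf_{\text{networks}}\ \lambda_2(\cL).
\end{align*}
The supremum is over rules of radius $r$ that respect $W$. The infimum is over
connected undirected graphs of all sizes and all assignments of distinct
identifiers. We can now state the main result.

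\begin{thm}\label{thm:main}
For every budget $W$ and every radius $r\in\Z_+$,
\begin{align}\label{eq:iff}
\lambda_r^*(W)>0\quad\Longleftrightarrow\quad
\sum_{a\ge1}\frac1{\sqrt{W(a)}}<\infty .
\end{align}
If the series converges, Algorithm~\ref{algo} with \eqref{eq:budget} and
$K_i=1$ has radius one, respects $W$, and guarantees
\begin{align}\label{eq:lower}
\lambda_2(\cL)\ge\max\Big\{\frac4{\Lambda^2},\
\frac{\pi^2}{(\Lambda+\ell(1))^2}\Big\}
\end{align}
under Assumptions~\ref{asm:graph} and \ref{asm:id}. If in addition
$\Lambda>3\ell(1)$, then
\begin{align}\label{eq:sharp}
\frac{\pi^2}{(\Lambda+\ell(1))^2}\le\lambda_r^*(W)\le
\frac{\pi^2}{(\Lambda-3\ell(1))^2}.
\end{align}
\end{thm}

\begin{proof}
Let $\Lambda<\infty$. The gains of Algorithm~\ref{algo} depend only on $a_i$ and
$a_j$, and $w_{ij}<2/\ell(a_i)^2=W(a_i)$. We have $S\le\Lambda$ by
\eqref{eq:kraft}, and $\max_i\ell_i\le\ell(1)$ because $\ell$ is nonincreasing.
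Thus \eqref{eq:gap} gives \eqref{eq:lower}. This proves sufficiency in
\eqref{eq:iff} and the left inequality in \eqref{eq:sharp}.

For the converse, take any rule of radius $r$ that respects $W$. Let $M$ be
such that $\Lambda_M:=\sum_{a\le M}\ell(a)>3\ell(1)$, and let $I_1$ and $I_2$ be
the odd and the even integers in $\{1,\dots,M\}$. Since $\ell$ is
nonincreasing, their total lengths differ by at most $\ell(1)$. Hence
Lemma~\ref{lem:path} applies with $S_0=(\Lambda_M-\ell(1))/2$, and yields
\begin{align*}
\lambda_r^*(W)\le\frac{\pi^2}{(\Lambda_M-3\ell(1))^2}.
\end{align*}
Letting $M\to\infty$ gives the right inequality in \eqref{eq:sharp} if
$\Lambda<\infty$, and $\lambda_r^*(W)=0$ if $\Lambda=\infty$.
\end{proof}

Neither side of \eqref{eq:sharp} depends on $r$. Looking any fixed number of
hops further into the network changes neither the threshold nor the leading
constant.

\subsection{Synchronization and Blended Dynamics}

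We now return to \eqref{eq:net}. Each agent is required to know a bound on its
own vector field only.

\begin{asm}\label{asm:f}
Each $f_i$ is piecewise continuous in $t$, and agent $i$ uses a scale $K_i\ge1$
such that, for all $t$, $y$, and $z$,
\begin{align*}
|f_i(t,y)-f_i(t,z)|\le K_i|y-z|,\qquad|f_i(t,0)|\le K_i .
\end{align*}
\end{asm}

The blended dynamics associated with \eqref{eq:gain} is
\begin{align}\label{eq:blended}
\dot s=\bar f(t,s):=\sum_{i\in\cN}p_if_i(t,s).
\end{align}
It is \emph{contractive with rate} $c>0$ if
$(y-z)^T(\bar f(t,y)-\bar f(t,z))\le-c|y-z|^2$ for all $t$, $y$, and $z$.
Individual agents may be unstable.

\begin{thm}\label{thm:blended}
Under Assumptions~\ref{asm:graph}--\ref{asm:f}, the following hold for every
solution of Algorithm~\ref{algo}.
\begin{itemize}
\item[(i)] If all $f_i$ are equal and $\Lambda\le1$, then
\begin{align*}
\diam x(t)\le\sqrt e\,e^{-2t/\Lambda^2}\diam x(0),\quad\forall t\ge0.
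\end{align*}
\item[(ii)] If \eqref{eq:blended} is contractive with rate $c$ and
$\Lambda^2\le c/4$, then for every solution $s$ of \eqref{eq:blended},
\begin{align*}
\limsup_{t\to\infty}\ \max_{i\in\cN}|x_i(t)-s(t)|\le\frac{8\Lambda^2}{c^2}.
\end{align*}
\end{itemize}
\end{thm}

\begin{proof}
Put $K:=(\sum_ip_iK_i^2)^{1/2}$. Then $K\ge1$, $\sum_ip_iK_i\le K$, and
\eqref{eq:kraft} gives
\begin{align}\label{eq:SK}
SK^2\le\Lambda .
\end{align}
Let $D(t):=\diam x(t)$ and $F_i(t):=f_i(t,x_i(t))$. By variation of constants,
\begin{align}\label{eq:voc}
x(t)=\Phi(t,0)x(0)+\int_0^t\Phi(t,\tau)F(\tau)\,d\tau .
\end{align}

(i) The common vector field has Lipschitz constant at most $\min_iK_i\le K$, so
$\diam F\le KD$. Applying \eqref{eq:sup} to \eqref{eq:voc} and using Gronwall's
inequality, we get
\begin{align*}
D(t)\le\sqrt e\,e^{-(\mu-\sqrt eK)t}D(0).
\end{align*}
By \eqref{eq:SK}, $\mu\ge4K^4/\Lambda^2$. Also $\sqrt eK\le2K^4/\Lambda^2$,
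because $K\ge1\ge\Lambda$. Hence $\mu-\sqrt eK\ge2/\Lambda^2$.

(ii) Let $\bar x:=\sum_ip_ix_i$, so that $|x_i-\bar x|\le D$. Since $\cL(t)$ is
self-adjoint and annihilates constants,
\begin{align*}
\dot{\bar x}=\sum_ip_iF_i=\bar f(t,\bar x)+\delta,\qquad|\delta|\le KD .
\end{align*}
Contractivity then gives, for almost all $t$,
\begin{align}
\tfrac d{dt}|\bar x|&\le-c|\bar x|+K(1+D),\label{eq:mean}\\
\tfrac d{dt}|\bar x-s|&\le-c|\bar x-s|+KD.\label{eq:track}
\end{align}
It also gives $c\le K$, since $\bar f$ has Lipschitz constant at most $K$.
Moreover $\|F\|_2\le K(1+|\bar x|+D)$, so \eqref{eq:sup}, \eqref{eq:smooth}, and
\eqref{eq:voc} yield
\begin{align}
D(t)&\le\sqrt e\,e^{-\mu t}D(0)\notag\\
&\quad+K\!\int_0^t\!\kappa(t-\tau)\big(1+|\bar x(\tau)|+D(\tau)\big)d\tau.
\label{eq:D}
\end{align}
Define $\theta:=2S^2K^2/c$. From \eqref{eq:SK},
\begin{align}\label{eq:theta}
\theta\le\frac{2\Lambda^2}{cK^2}\le\frac12 .
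\end{align}

We first show boundedness. Let $D_T:=\max_{[0,T]}D$. By \eqref{eq:mean} and
$c\le K$,
\begin{align*}
1+|\bar x|+D\le|\bar x(0)|+\frac{2K}c(1+D_T)\quad\text{on }[0,T].
\end{align*}
Substituting this into \eqref{eq:D} gives
\begin{align*}
D_T\le\sqrt e\,D(0)+S^2K|\bar x(0)|+\theta(1+D_T).
\end{align*}
As $\theta\le1/2$, the function $D$ is bounded on $[0,\infty)$, and so is
$\bar x$.

Now let $D_\infty:=\limsup_{t\to\infty}D(t)$. From \eqref{eq:mean},
$\limsup|\bar x|\le(K/c)(1+D_\infty)$. Since $\kappa$ is integrable,
\eqref{eq:D} gives $D_\infty\le\theta(1+D_\infty)$, and hence
$D_\infty\le2\theta$. Finally, \eqref{eq:track} and \eqref{eq:theta} give
\begin{align*}
\limsup_{t\to\infty}|x_i-s|\le\Big(1+\frac Kc\Big)D_\infty
\le\frac{4K\theta}c\le\frac{8\Lambda^2}{c^2}.
\end{align*}
\end{proof}

Thus an accuracy $\varepsilon$ is guaranteed by any
$\Lambda^2\le\min\{c/4,\varepsilon c^2/8\}$. This choice involves no bound on
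the size, the graph, or the Lipschitz constants of other agents.

Theorem~\ref{thm:main} also supplies the missing parameter for linear designs
that work for all sufficiently large real Laplacian eigenvalues. We illustrate
this with the observer-based protocol of \cite{li10}.

\begin{cor}\label{cor:linear}
Let $\dot x_i=Ax_i+Bu_i$, $y_i=Cx_i$ be stabilizable and detectable, possibly
exponentially unstable. Choose $G$ with $A+BG$ Hurwitz, and $P\succ0$ with
$AP+PA^T-PC^TCP+I=0$. Take the gains of Algorithm~\ref{algo} with $K_i=1$ and
$\Lambda^2\le8$. Under Assumption~\ref{asm:id}, the linear time-invariant
protocol $u_i=G\xi_i$,
\begin{align*}
\dot\xi_i&=(A+BG)\xi_i\\
&\quad+PC^T\sum_{j\in\cN_i}w_{ij}\big(y_i-y_j-C(\xi_i-\xi_j)\big)
\end{align*}
achieves $x_i-x_j\to0$ and $\xi_i\to0$ on every fixed connected undirected
graph, at an exponential rate independent of the network.
\end{cor}

\begin{proof}
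The errors $\eta_i:=x_i-\xi_i$ satisfy
$\dot\eta=(I_N\otimes A-\cL\otimes PC^TC)\eta$. The matrix $\cL$ is
diagonalizable, its kernel consists of the constants, and its other eigenvalues
are real with $\lambda\ge4/\Lambda^2\ge1/2$. For
$A_\lambda:=A-\lambda PC^TC$,
\begin{align*}
A_\lambda P+PA_\lambda^T=-I-(2\lambda-1)PC^TCP\preceq-I .
\end{align*}
Hence $\eta_i-\eta_j\to0$ at a rate of at least $1/(2\|P\|)$. These differences
drive $\xi_i$ through the Hurwitz matrix $A+BG$, which proves the claim.
\end{proof}

\subsection{Directed Graphs}\label{sec:directed}

One might expect that faster growing gains, or dynamic controllers, extend the
design to directed graphs. Consider the scalar agents
$\dot x_i=\alpha x_i+u_i$ with $\alpha>0$, which Theorem~\ref{thm:blended}(i)
synchronizes on all connected undirected graphs. A \emph{linear rule of radius
$r$} assigns to each $r$-view a real finite-dimensional controller
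\begin{align}\label{eq:ctrl}
\begin{split}
\dot\xi_i&=A_i\xi_i+\textstyle\sum_{j\in\cN_i}B_{ij}(x_j-x_i),\\
u_i&=C_i\xi_i+\textstyle\sum_{j\in\cN_i}E_{ij}(x_j-x_i).
\end{split}
\end{align}
Its order and coefficients may depend on the view in any way. The rule
\emph{synchronizes} a network if $x_i-x_j\to0$ and $\xi_i\to0$ for all $i,j$
and all initial conditions. The next theorem is proved in
Appendix~\ref{app:directed}.

\begin{thm}\label{thm:directed}
For every $\alpha>0$ and every linear rule \eqref{eq:ctrl} of finite radius,
there is a fixed directed graph with a spanning tree and distinct identifiers
that the rule does not synchronize.
\end{thm}

In particular, no static rule of finite radius guarantees
$\lambda_2(\cL)>\alpha$ on all directed graphs with a spanning tree, whatever
its budget.

\section{Examples}\label{sec:example}

The following statements are evaluations of the bounds above.

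\emph{1) The threshold.} For $W(a)=a^2\log^\gamma(a+1)$ with $\gamma\ge0$, a
uniform guarantee exists if and only if $\gamma>2$. A designer who knows $N$
needs a common gain of order $N^2$. Without that knowledge, each agent may use
its own identifier in place of $N$, at the cost of slightly more than two
logarithmic factors.

\emph{2) The constant.} Let $W(a)=2a^{2+2\epsilon}$ with $0<\epsilon<1/3$. Then
$\ell(1)=1$ and $1/\epsilon<\Lambda<1/\epsilon+1$. For every radius $r$,
\eqref{eq:sharp} gives
\begin{align*}
\frac{\pi^2\epsilon^2}{(1+2\epsilon)^2}\le\lambda_r^*(W)\le
\frac{\pi^2\epsilon^2}{(1-3\epsilon)^2}.
\end{align*}

\emph{3) Plug-and-play consensus.} Take $f_i=0$, $K_i=1$, and the lengths
\eqref{eq:length} with $\Lambda=2$. By \eqref{eq:sup}, the largest disagreement
shrinks by a factor of $100$ within $5.2$ time units, for any number of agents
and any switching among connected undirected graphs. The agent with identifier
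$1$ never uses a gain above $3.7$, even if it is the only bridge between two
huge groups.

\section{Conclusion}\label{sec:conclusion}

Distinct identifiers bound the total length of a network, and this is enough to
design static coupling gains on connected undirected graphs. We obtained
network-independent guarantees for consensus, synchronization, and weighted
blended dynamics. We also found the exact growth condition for nonnegative local
gains, and showed that linear relative-state controllers admit no counterpart
on directed graphs with a spanning tree.

The gains necessarily grow with the identifiers, and our analysis does not
cover delays or sampling. Two questions remain open: whether signed or dynamic
couplings lower the threshold \eqref{eq:iff}, and whether exchanging controller
states can overcome Theorem~\ref{thm:directed}.

\begin{thebibliography}{99}

\bibitem{tuna} S.~E. Tuna, ``LQR-based coupling gain for synchronization of
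linear systems,'' arXiv:0801.3390, 2008.

\bibitem{li10} Z.~Li, Z.~Duan, G.~Chen, and L.~Huang, ``Consensus of multiagent
systems and synchronization of complex networks: A unified viewpoint,''
\emph{IEEE Trans. Circuits Syst. I}, vol.~57, 2010.

\bibitem{kim16} J.~Kim, J.~Yang, H.~Shim, J.-S. Kim, and J.~H. Seo,
``Robustness of synchronization of heterogeneous agents by strong coupling and
a large number of agents,'' \emph{IEEE Trans. Autom. Control}, vol.~61, 2016.

\bibitem{panteley} E.~Panteley and A.~Lor\'ia, ``Synchronization and dynamic
consensus of heterogeneous networked systems,'' \emph{IEEE Trans. Autom.
Control}, vol.~62, 2017.

\bibitem{lee20} J.~G. Lee and H.~Shim, ``A tool for analysis and synthesis of
heterogeneous multi-agent systems under rank-deficient coupling,''
\emph{Automatica}, vol.~117, 2020.

\bibitem{source} D.~Lee, T.~Kim, S.~Lee, and H.~Shim, ``Fully decentralized
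design of initialization-free distributed network size estimation,''
arXiv:2401.07472, 2024.

\bibitem{li13} Z.~Li, W.~Ren, X.~Liu, and M.~Fu, ``Consensus of multi-agent
systems with general linear and Lipschitz nonlinear dynamics using distributed
adaptive protocols,'' \emph{IEEE Trans. Autom. Control}, vol.~58, 2013.

\bibitem{stoorvogel} A.~A. Stoorvogel, A.~Saberi, and D.~Nojavanzadeh,
``Scale-free $\delta$-level coherent output synchronization of multi-agent
systems with adaptive protocols and bounded disturbances,'' arXiv:2602.10523,
2026.

\bibitem{funnel} J.~G. Lee, S.~Trenn, and H.~Shim, ``Synchronization with
prescribed transient behavior: Heterogeneous multi-agent systems under funnel
coupling,'' \emph{Automatica}, vol.~141, 2022.

\bibitem{heo} J.~Heo, H.~Shim, and J.~G. Lee, ``Toward a decentralized design
framework for discrete-time distributed algorithms via their emergent
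dynamics,'' arXiv:2610.29656, 2026.

\bibitem{liu} Z.~Liu, D.~Nojavanzadeh, and A.~Saberi, \emph{Cooperative Control
of Multi-agent Systems: A Scale-Free Protocol Design}. Springer, 2023.

\bibitem{tegling} E.~Tegling, B.~Bamieh, and H.~Sandberg, ``Scale fragilities
in localized consensus dynamics,'' \emph{Automatica}, vol.~153, 2023.

\bibitem{ardelean} A.~Ardelean, G.~Casadei, and P.~Frasca, ``Scalable practical
synchronization of heterogeneous linear systems,'' arXiv:2611.12423, 2026.

\bibitem{khatir} M.~E. Khatir and E.~J. Davison, ``Decentralized control of a
large platoon of vehicles using non-identical controllers,'' in \emph{Proc.
Amer. Control Conf.}, 2004.

\bibitem{hao} H.~Hao and P.~Barooah, ``Improving convergence rate of
distributed consensus through asymmetric weights,'' in \emph{Proc. Amer.
Control Conf.}, 2012.

\bibitem{sun} J.~Sun, S.~Boyd, L.~Xiao, and P.~Diaconis, ``The fastest mixing
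Markov process on a graph and a connection to a maximum variance unfolding
problem,'' \emph{SIAM Rev.}, vol.~48, 2006.

\bibitem{mohar} B.~Mohar, ``Eigenvalues, diameter, and mean distance in
graphs,'' \emph{Graphs Combin.}, vol.~7, 1991.

\bibitem{lenz} D.~Lenz, M.~Schmidt, and P.~Stollmann, ``Topological Poincar\'e
type inequalities and lower bounds on the infimum of the spectrum for graphs,''
arXiv:1801.09279, 2018.

\bibitem{nicaise} S.~Nicaise, ``Spectre des r\'eseaux topologiques finis,''
\emph{Bull. Sci. Math.}, vol.~111, 1987.

\bibitem{nash} J.~Nash, ``Continuity of solutions of parabolic and elliptic
equations,'' \emph{Amer. J. Math.}, vol.~80, 1958.

\bibitem{saloff} L.~Saloff-Coste and J.~Z\'u\~niga, ``Merging for inhomogeneous
finite Markov chains, part II: Nash and log-Sobolev inequalities,'' \emph{Ann.
Probab.}, vol.~39, 2011.

\bibitem{miclo} L.~Miclo, ``An example of application of discrete Hardy's
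inequalities,'' \emph{Markov Process. Related Fields}, vol.~5, 1999.

\bibitem{kingman} J.~F.~C. Kingman, ``A convexity property of positive
matrices,'' \emph{Quart. J. Math.}, vol.~12, 1961.

\bibitem{elias} P.~Elias, ``Universal codeword sets and representations of the
integers,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, 1975.

\end{thebibliography}

\appendix

\subsection{Proof of Theorem~\ref{thm:consensus}}\label{app:consensus}

It is enough to treat scalar $v_i$, because \eqref{eq:sup} and
\eqref{eq:smooth} for vectors follow by projecting on each unit direction.

The number $p_iw_{ij}=2/(S(\ell_i+\ell_j))$ is symmetric in $i$ and $j$. Hence
$\cL$ is self-adjoint, and
\begin{align*}
Q(v):=\langle v,\cL v\rangle
=\frac1S\sum_{\{i,j\}\text{ edge}}\frac{2(v_i-v_j)^2}{\ell_i+\ell_j}.
\end{align*}
The inner product does not depend on the graph.

\emph{Step 1: comparison with an interval.} Let $v\ne0$ satisfy
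$\sum_ip_iv_i=0$. Choose a simple path $i_0,\dots,i_m$ from a minimizer to a
maximizer of $v$, and lay cells of lengths $\ell_{i_0},\dots,\ell_{i_m}$ end to
end. Let $\psi$ be the step function equal to $v_{i_k}$ on the $k$th cell. Let
$\phi$ equal $v_{i_k}$ at the midpoint of the $k$th cell, be affine between
consecutive midpoints, and be constant beyond the two outer midpoints.
Consecutive midpoints are $(\ell_{i_k}+\ell_{i_{k+1}})/2$ apart, so
\begin{align}\label{eq:phi}
\|\phi'\|_{L^2}^2\le S\,Q(v).
\end{align}
The cells have total length at most $S$, and the Cauchy--Schwarz inequality
gives
\begin{align}\label{eq:osc}
\diam v\le S\sqrt{Q(v)} .
\end{align}

On each half cell, $\phi-\psi$ vanishes at one endpoint and has derivative
$\phi'$. By \eqref{eq:wirt2},
\begin{align}\label{eq:phipsi}
\|\phi-\psi\|_{L^2}\le\frac{\max_i\ell_i}\pi\,\|\phi'\|_{L^2}.
\end{align}
For each agent $j$ off the path, there is a point where $\phi=v_j$. Cut the
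interval there and insert a piece of length $\ell_j$ on which $\phi=\psi=v_j$.
This keeps $\phi$ continuous and preserves \eqref{eq:phi} and
\eqref{eq:phipsi}. After all insertions the interval has length $S$, and $\psi$
has mean zero and norm $\sqrt S\|v\|_2$. Using \eqref{eq:wirt1},
\begin{align*}
\sqrt S\,\|v\|_2&\le\|\psi-\bar\phi\|_{L^2}
\le\|\psi-\phi\|_{L^2}+\|\phi-\bar\phi\|_{L^2}\\
&\le\frac{\max_i\ell_i+S}\pi\sqrt{S\,Q(v)} .
\end{align*}
This proves the second bound in \eqref{eq:gap}.

\emph{Step 2: a Nash inequality.} Write $\|v\|_1:=\sum_ip_i|v_i|$, and let $v_*$
be the midpoint of the range of $v$. For $v$ as in Step~1,
\begin{align*}
\|v\|_2^2=\sum_ip_iv_i(v_i-v_*)\le\tfrac12\|v\|_1\diam v .
\end{align*}
Together with \eqref{eq:osc} and $\|v\|_1\le\|v\|_2$, this gives
\begin{align}\label{eq:nash}
Q(v)\ge\mu\frac{\|v\|_2^4}{\|v\|_1^2}\ge\mu\|v\|_2^2,
\end{align}
which completes the proof of \eqref{eq:gap}.

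\emph{Step 3: the transition matrix.} The matrix $\Phi=\Phi(t,\tau)$ is a finite
product of factors $e^{-h\cL}$. Each factor is nonnegative, fixes constants, and
is self-adjoint. It therefore preserves the weighted mean and increases neither
$\diam$ nor $\|\cdot\|_1$. The adjoint $\Phi^*$ is the product in reverse order,
that is, the transition matrix for the time-reversed sequence of graphs.

Fix $i\ne j$. Let $g$ have entries $1/p_i$ at $i$, $-1/p_j$ at $j$, and zero
elsewhere. Then $g$ has mean zero, $\|g\|_1=2$, and
\begin{align}\label{eq:dual}
(\Phi v)_i-(\Phi v)_j=\langle\Phi^*g,v\rangle
\end{align}
for every $v$. Let $y(h)$ be the squared norm $\|\cdot\|_2^2$ of the solution
started at $g$, after time $h$ along the reversed sequence. By \eqref{eq:nash},
\begin{align*}
\dot y\le-\tfrac\mu2y^2\qquad\text{and}\qquad\dot y\le-2\mu y .
\end{align*}
We use the first inequality up to $h_0:=1/(2\mu)$ and the second afterwards.
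This gives $\sqrt{y(h)}\le\kappa(h)$, where
\begin{align*}
\kappa(h):=\begin{cases}\sqrt{2/(\mu h)},&0<h\le h_0,\\
2\sqrt e\,e^{-\mu h},&h\ge h_0.\end{cases}
\end{align*}
Each of the two pieces has integral $2/\mu$, so
$\int_0^\infty\kappa=4/\mu=S^2$. Now \eqref{eq:dual} yields \eqref{eq:smooth}.

For $t-\tau\ge h_0$, apply \eqref{eq:smooth} to $v$ minus the midpoint of its
range. This vector has norm at most $\frac12\diam v$, and \eqref{eq:sup}
follows. For $t-\tau<h_0$, \eqref{eq:sup} holds because
$\sqrt e\,e^{-\mu(t-\tau)}\ge1$ and $\Phi$ does not increase $\diam$. \qed

\subsection{Proof of Lemma~\ref{lem:path}}\label{app:path}

Let $r$ be the radius of the rule. From each of $I_1$ and $I_2$ we form a
\emph{block}, as follows. Put the agents of the set in a row, and call them the
\emph{main} agents. Insert one spare agent between consecutive main agents, and
add $r$ spare agents at each end. Spare agents receive unused identifiers.
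Joining one end of the first block to one end of the second gives four
candidate paths. We show that one of them satisfies the bound.

We may assume that all gains are positive. Otherwise, replace zero gains by
$\epsilon\in(0,W(1)]$, which gives another rule of radius $r$ that respects $W$.
One of the four paths works for a sequence $\epsilon\to0$, and eigenvalues are
continuous.

On a path with positive gains there are weights $q_i>0$, unique up to a common
factor, with $q_iw_{ij}=q_jw_{ji}$ on every edge. The matrix $\cL$ is
self-adjoint for these weights, with Rayleigh quotient
\begin{align*}
\mathcal R(v)=\frac{\sum_{\{i,j\}\text{ edge}}q_iw_{ij}(v_i-v_j)^2}
{\sum_iq_iv_i^2}.
\end{align*}

Consider one block. Number its main agents $1,\dots,m$ from left to right, and
let $\ell_k=\ell(a_k)$. The $r$-views of the main agents, and of the spare
agents between them, lie inside the block. Hence the ratios $q_i/q_k$ between
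main agents are the same in all four paths.

\emph{Right end attached.} For $d_1,\dots,d_m\ge0$, define $v$ as follows. It
vanishes on the $r$ spare agents at the right end and on the other block. Moving
to the left, it increases by $d_k/2$ across each of the two edges at main agent
$k$, and is constant across the other edges. Both gains of agent $k$ are at most
$2/\ell_k^2$, and $v_i\ge\sum_{k>i}d_k$ at main agent $i$. Therefore
\begin{align*}
\mathcal R(v)\le\frac{\sum_kq_kd_k^2/\ell_k^2}
{\sum_iq_i\big(\sum_{k>i}d_k\big)^2}=\frac{|z|^2}{|Tz|^2},
\end{align*}
where $z_k:=\sqrt{q_k}\,d_k/\ell_k$ and
\begin{align*}
T_{ik}:=\ell_k\sqrt{q_i/q_k}\ \mathbf 1[i<k].
\end{align*}
A nonnegative matrix attains its spectral norm at a nonnegative vector. So we
can achieve $\mathcal R(v)\le\|T\|^{-2}$.

\emph{Left end attached.} The mirror construction achieves
$\mathcal R(v)\le\|U\|^{-2}$, where
$U_{ik}:=\ell_k\sqrt{q_i/q_k}\ \mathbf 1[i>k]$.

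\emph{One of the two attachments is slow.} The weights cancel in the geometric
mean
\begin{align*}
V_{ik}:=\sqrt{T_{ik}U_{ki}}=\sqrt{\ell_i\ell_k}\ \mathbf 1[i<k].
\end{align*}
For nonnegative unit vectors $u$ and $z$, the Cauchy--Schwarz inequality gives
$(u^TVz)^2\le(u^TTz)(z^TUu)$. Hence $\max\{\|T\|,\|U\|\}\ge\|V\|$.

To bound $\|V\|$, divide an interval of length $\sum_k\ell_k\ge S_0$ into
consecutive cells of lengths $\ell_k$. Consider the integral operator whose
kernel is one if the cell of $x$ precedes the cell of $y$, and zero otherwise.
It has matrix $V$ on the normalized indicators of the cells and vanishes on
their orthogonal complement, so its norm is $\|V\|$. Every cell has length at
most $\ell(1)$, so the kernel dominates $\mathbf 1[x+\ell(1)<y]$. After a shift
of $y$, the latter is the kernel $\mathbf 1[x<y]$ on an interval of length
$\sum_k\ell_k-\ell(1)$. Thus
\begin{align*}
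\|V\|\ge\frac2\pi\big(S_0-\ell(1)\big).
\end{align*}

Attach each block at the end that gives the larger norm. We obtain two test
vectors, each with $\mathcal R\le\pi^2/(4(S_0-\ell(1))^2)$. Their supports are
disjoint and are not joined by an edge, so the same bound holds on their
two-dimensional span. The Courant--Fischer theorem completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:directed}}\label{app:directed}

Suppose that a linear rule of radius $r$ synchronizes every directed graph with
a spanning tree and distinct identifiers.

\emph{Step 1: a sign condition.} The vector with all $x_i=1$ and all $\xi_i=0$
is an eigenvector of the closed loop with eigenvalue $\alpha$. Synchronization
means that the dynamics modulo this vector is asymptotically stable. So the
characteristic polynomial $\chi(\sigma)$ is $\sigma-\alpha$ times a monic
Hurwitz polynomial, and
\begin{align}\label{eq:sign}
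\chi(\sigma)<0,\qquad\forall\sigma\in(0,\alpha).
\end{align}

Regard agent $i$ as a system with state $(x_i,\xi_i)$, inputs
$(x_j)_{j\in\cN_i}$, and output $x_i$. Its characteristic polynomial $d_i$ and
its strictly proper transfer functions $H_{ij}$ depend only on its $r$-view.
With $H=[H_{ij}]$,
\begin{align}\label{eq:chi}
\chi(\sigma)=\det\big(I-H(\sigma)\big)\prod_id_i(\sigma).
\end{align}

In an acyclic graph with a spanning tree, the determinant equals one. The root
has no neighbors, so its polynomial has the factor $\sigma-\alpha$. It follows
that the root's polynomial is negative on $(0,\alpha)$, and that every other
$d_i$ is Hurwitz, hence positive there. If such an agent $i$ has exactly one
neighbor $j$, then $H_{ij}(\alpha)=1$, because $x_i=x_j=e^{\alpha t}$,
$\xi_i=0$ is a solution and $d_i(\alpha)\ne0$.

\emph{Step 2: the graphs.} Fix the identifiers of a directed path
$c_1\to\cdots\to c_{2r}$, called the \emph{trunk}. For $b\ge2$, let $c_{2r}$
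feed $b$ disjoint \emph{branches}, each a directed path of $r$ agents. The last
agent of every branch feeds an agent $z$, and $z$ feeds $c_1$. Call this graph
$\cG_0$.

For $1\le j\le b$, obtain $\cG_j$ by adding an agent $o$ without neighbors and
letting $o$, in place of $c_{2r}$, feed branch $j$. All these graphs have
spanning trees. Passing from $\cG_0$ to $\cG_j$ changes only the $r$-views in
branch $j$.

Every agent other than $o$ has a view that also belongs to a non-root agent of
an acyclic graph with a spanning tree. For the branches fed by $c_{2r}$, use
$\cG_0$ with $z$ deleted. For all other agents, use the graph in which $o$ feeds
every branch. By Step~1, on $(0,\alpha)$ we have $d_o<0$ and $d_i>0$ for
$i\ne o$.

\emph{Step 3: the loop gain is close to one.} Fix $\sigma\in(0,\alpha)$. Let
$g_k$ be the product of the transfer functions, evaluated at $\sigma$, around
the cycle through branch $k$ in $\cG_0$, and put $\Gamma:=\sum_kg_k$. Every
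cycle passes through $z$, so no two cycles are disjoint. Hence
$\det(I-H(\sigma))$ equals $1-\Gamma$ in $\cG_0$, and $1-(\Gamma-g_j)$ in
$\cG_j$. From \eqref{eq:sign} and \eqref{eq:chi},
\begin{align*}
\Gamma>1,\qquad\Gamma-g_j<1\quad(1\le j\le b).
\end{align*}
Summing the last inequality over $j$ gives
\begin{align}\label{eq:Gamma}
1<\Gamma<\frac b{b-1}.
\end{align}

\emph{Step 4: lengthening the trunk.} Insert a directed path of $m$ further
agents, with fixed identifiers, between $c_r$ and $c_{r+1}$. Among the old
agents, only $c_{r+1},\dots,c_{2r}$ change their views. Let $h$ be the product
of their transfer functions before the insertion. Let $\tilde h$ be the product
of their transfer functions and those of the inserted agents afterwards. All
these views lie within the trunk, so $h$ and $\tilde h$ do not depend on $b$.

Steps~2 and 3 apply equally to the lengthened graphs. By Step~1,
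$h(\alpha)=\tilde h(\alpha)=1$. Choose $m$ larger than the relative degree of
$h$. Then $\rho:=\tilde h/h$ is strictly proper with $\rho(\alpha)=1$, so it is
a nonconstant rational function. Fix $\sigma\in(0,\alpha)$ with $h(\sigma)\ne0$
and $\rho(\sigma)\ne1$.

The insertion multiplies every $g_k$ by $\rho(\sigma)$. Thus both $\Gamma$ and
$\rho(\sigma)\Gamma$ satisfy \eqref{eq:Gamma}, which implies
\begin{align*}
\frac{b-1}b<\rho(\sigma)<\frac b{b-1},\qquad\forall b\ge2 .
\end{align*}
Letting $b\to\infty$ gives $\rho(\sigma)=1$, a contradiction. \qed

\end{document}
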